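# Fully polynomial linear relaxations from dynamic programs with one monotone resource, with application to higher-order cover cuts

Claude

*Autonomous unpublished manuscript*

## Abstract

For a 0–1 knapsack constraint augmented by two-sided bounds on sums of variables, Sherali and Glover showed that the best right-hand side of every unit-coefficient cut is the rounded-up value of the continuous relaxation. We construct a single linear program, of size polynomial in the number of variables and in $\Delta$, that has this rounding property for *all* integer coefficient vectors bounded by $\Delta$. The knapsack coefficients are arbitrary rationals, and the bounded sets may form any nested family.

This is one case of a general theorem. Consider an acyclic dynamic program in which no solution repeats a state, and which carries one binary-encoded resource through nondecreasing transition functions given by Boolean circuits. We show that its solution polytope has a linear relaxation within $\ell_1$-distance $\varepsilon$ whose size, in an extended space, is polynomial in the size of the program and in $1/\varepsilon$. The relaxation is independent of the objective and has relative error at most $\varepsilon$ for every nonnegative objective. Applications include length-constrained paths in acyclic networks, single-item capacitated lot-sizing, and the minimum and maximum knapsack problems. The polynomials have large degree, and no computational claim is made.

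*Keywords:* 0–1 integer programming; Cover inequalities; Extended formulations; Dynamic programming; Surrogate constraints; Lifting procedures

## 1. Introduction

The cover inequalities of Balas [1], Hammer et al. [11], and Wolsey [21] are a standard means of tightening 0–1 programs. Sherali and Glover [18] strengthened them by considering the knapsack constraint jointly with bounds on sums of variables. We study their system in the nested form that they proposed for further research. For binary variables $x_j$, $j\in N\equiv\{1,\dots,n\}$, and rational coefficients of either sign, consider

$$\sum_{j\in N}a_jx_j\ge a_0, \tag{1a}$$

$$\ell_i\le\sum_{j\in N_i}x_j\le u_i,\qquad \forall i\in M, \tag{1b}$$

where any two sets $N_i$ are disjoint or one contains the other. Denote

$$X\equiv\{x\text{ binary}:\ \text{(1a) and (1b) hold}\}, \tag{2}$$

and assume that $X\neq\emptyset$.

A *higher-order cover* (HOC) inequality has the form $\sum_{j\in J}x_j\ge p$, where $p$ is the minimum of the left-hand side over $X$. When the bounded sets consist of $N$ and a partition of $N$, the value $p$ is obtained by rounding up the minimum over the continuous relaxation [18, Proposition 3]. Thus one small linear program (LP) determines an exponential family of cuts. This property fails for general integer coefficients, such as those produced by lifting.

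We ask whether another small LP, written down before the coefficients are known, can restore the property. The answer is affirmative: size polynomial in $n$ and $\Delta$ suffices for all integer coefficients of magnitude at most $\Delta$. The proof uses only the fact that $X$ is generated by a dynamic program with few states and one large numerical resource, of which more is never worse. We therefore prove the result for all such programs (Theorem 1).

Dynamic programs of this kind admit fully polynomial approximation *algorithms*; see Woeginger [20] and Halman et al. [10] for related frameworks. One tabulates the best resource for each objective value, as in Zemel's lifting method [22]. Martin et al. [14] showed how to convert a dynamic program into an LP. However, a table indexed by objective values gives an LP that depends on the objective, while a table indexed by resource values gives an LP of exponential size.

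Even for the ordinary knapsack problem, we know of no published formulation that avoids both defects with size polynomial in $n$ and $1/\varepsilon$. The question goes back to Van Vyve and Wolsey [19] and is recorded as open in [2,7]. For maximization, Bienstock [3] obtained relative error $\varepsilon$ with a polynomial whose degree grows with $1/\varepsilon$. For minimization, the formulations of Bienstock and McClosky [4] depend on the objective, and Bazzi et al. [2] obtained gap $2+\varepsilon$ with size $(1/\varepsilon)^{O(1)}n^{O(\log n)}$. Fiorini et al. [8] captured the inequalities of pitch $k$ with size $n^{O(k\log n)}$. Eisenbrand et al. [6] recently approximated fixed-rank Gomory closures of packing problems. Faenza and Sanità [7] proved that auxiliary variables are unavoidable.

Our construction starts from the exponential formulation of [14]. It replaces the flow-conservation equations by polynomially many surrogate equations, each summing over the resource values whose leading bits have a given hash value. The difficulty is that a fractional solution need not be a mixture of actual resource values. The usual collision bounds for hashing therefore do not apply to it. Our main technical contribution is a hash family of polynomial size for which an inverse-polynomial collision bound follows from polynomially many linear constraints.

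Several ingredients are borrowed. Comparing numbers by hashing their prefixes is standard in communication complexity [15], and communication arguments were used for knapsack formulations in [2]. Our consistency constraints are of Sherali–Adams type [17]. The elementary hashing step is the random evaluation used in the sum-check protocol [13]. Controlling a long computation through locally consistent views is in the spirit of Kalai et al. [12].

Section 2 defines the model and states the main theorem. Section 3 constructs the hash family, Section 4 uses it to relax a single decision, and Section 5 proves the theorem. Section 6 gives an example. Section 7 treats HOC inequalities, lifting, and further applications. Section 8 establishes some limits, and Section 9 concludes.

## 2. Resource dynamic programs and pre-processing

A *resource dynamic program* consists of the following data.

- There is a finite set $S$ of *states*, including a *root* $s^*$.
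- There is a finite set $E$ of *decisions*. A decision $e$ has a *head* $s_0(e)\in S$ and $d(e)\in\{0,1,2\}$ *tails* $s_i(e)\in S$, $1\le i\le d(e)$. The states can be ordered so that tails precede heads, and the root is never a tail.
- The resource takes values in $D\equiv\{0,\dots,2^K-1\}$, where $K\ge1$.
- Each decision has a transition function $\varphi_e:D^{d(e)}\to D\cup\{-\infty\}$. It is nondecreasing in each argument and is given by a Boolean circuit of fan-in at most two.

The *size* $L$ of the program is $|S|+|E|+K$ plus the total size of the circuits.

A *plan* for a state $s$ consists of a decision $e$ with head $s$, together with a plan for each tail of $e$. Its *yield* is $\varphi_e$ applied to the yields of these subplans, and is $-\infty$ if any of them is $-\infty$. We assume, much as in [14], that no plan contains a state twice. A plan for the root is *feasible* if its yield is finite. Let $P\subseteq\mathbb R^E$ be the convex hull of the incidence vectors $y$ of the feasible plans.

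By monotonicity, one pass through the states computes the largest yield of a plan for each state. A second pass computes the largest yield of a plan that contains a specified decision. We may therefore delete, in polynomial time, all decisions and states that occur in no feasible plan. We assume that this has been done.

**Theorem 1.** *Consider a resource dynamic program of size $L$ with $P\ne\emptyset$, and an integer $\Delta\ge1$. In time polynomial in $L$ and $\Delta$, one can construct a linear system whose projection $Q_\Delta$ onto the variables $y$ satisfies $P\subseteq Q_\Delta\subseteq[0,1]^E$ and*

$$\min_{y\in Q_\Delta}cy\ \ge\ \min_{y\in P}cy-\tfrac12,\qquad\forall c\in\mathbb Z^E\text{ with }\|c\|_\infty\le\Delta. \tag{3}$$

The proof occupies Sections 3–5. We first record its consequence for arbitrary objectives.

**Corollary 1.1.** *Under the hypotheses of Theorem 1, let $0<\varepsilon<1$ and $\Delta=\lceil(|E|+1)/\varepsilon\rceil$. Then every point of $Q_\Delta$ is within $\ell_1$-distance $\varepsilon$ of $P$. Moreover, for every real $c\ge0$,*

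$$\min_{Q_\Delta}cy\ge(1-\varepsilon)\min_Pcy\quad\text{and}\quad\max_{Q_\Delta}cy\le(1+\varepsilon)\max_Pcy. \tag{4}$$

**Proof.** Let $\bar y\in Q_\Delta$ and $\|c\|_\infty\le1$, and put $c'=\lfloor\Delta c\rfloor$. By (3),

$$\Delta c\bar y\ge c'\bar y\ge\min_Pc'y-\tfrac12\ge\Delta\min_Pcy-|E|-\tfrac12 .$$

The $\ell_1$-distance from $\bar y$ to $P$ is the maximum of $\min_Pcy-c\bar y$ over such $c$, so it is at most $\varepsilon$.

Now let $c\ge0$ and $z=\min_Pcy$. Replacing each $c_e$ by $\min\{c_e,z\}$ preserves the minimum over $P$ and does not increase $c\bar y$. The distance bound then gives $c\bar y\ge z-\varepsilon z$. For maximization, pre-processing ensures that $\|c\|_\infty\le\max_Pcy$, and the distance bound applies directly. □

## 3. A hashing scheme that tolerates misses

Fix a power of two $m\ge16$ and a finite field $F$. We describe the required hash family through a game. Informally, a player starts from a nonzero coordinate of a vector $v$ and tries to locate a nonzero coordinate of its hash.

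A *scheme of type* $(d\to d';T,t)$ consists of linear maps $H_r:F^d\to F^{d'}$, indexed by $r\in F^T$, and a strategy in the following game for each $i\in\{1,\dots,d\}$. Certain linear forms on $F^d$ are called *live*. Initially only the coordinate form $v_i$ is live. Each step $\tau=1,\dots,T$ proceeds as follows.

1. Based on the preceding steps, the strategy names a *probe*: a list of $m$ linear forms $g_0,\dots,g_{m-1}$, at least one of which is live.
2. An opponent announces an element $r_\tau\in F$ and an outcome $\omega_\tau\in\{\text{hit},\text{miss}\}$.
3. If the outcome is a hit, the following form becomes live:

$$f_\tau\equiv g_0+r_\tau g_1+\dots+r_\tau^{m-1}g_{m-1}. \tag{5}$$

Live forms remain live. We require that, whenever fewer than $t$ misses are announced, some coordinate of $H_r$ is live at the end.

We can always increase $d'$ by appending zero coordinates, increase $T$ by adding idle steps, or decrease $t$.

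The *basic scheme* has type $(md\to d;1,1)$. It divides the coordinates into $d$ blocks of length $m$ and applies (5) to each block. The strategy probes the block containing $v_i$.

**Proposition 1.** (a) *Schemes of types $(d_0\to d_1;T_1,t)$ and $(d_1\to d_2;T_2,t)$ yield a scheme of type $(d_0\to d_2;T_1+T_2,t)$.*

(b) *For any integer $h\ge1$, schemes of types $(d_{j-1}\to d_j;T,t)$, $j=1,\dots,R$, yield a scheme of type*

$$\left(d_0\to\binom{R+h-1}{R}d_R;\ (R+h-1)T,\ ht\right). \tag{6}$$

**Proof.** For (a), compose the maps and play the two strategies in succession. The forms named by the second strategy are composed with the first map.

For (b), let $H^j$ denote the maps of the $j$th scheme. Divide the steps into $R+h-1$ rounds of length $T$, and let $r[b]$ be the part of $r$ announced in round $b$. Define $H_r$ by concatenating the maps

$$H^R_{r[b_R]}\circ\dots\circ H^1_{r[b_1]},\qquad 1\le b_1<\dots<b_R\le R+h-1 .$$

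The strategy maintains a composition $\Psi$ of maps from the first $j$ schemes, together with a live coordinate of $\Psi$. Initially $j=0$ and $\Psi$ is the identity. In round $b$, it plays the strategy of scheme $j+1$ for that coordinate, composing every form with $\Psi$.

If the round has fewer than $t$ misses, some coordinate of $H^{j+1}_{r[b]}\circ\Psi$ is live. This map then replaces $\Psi$, and $j$ increases by one. Otherwise $\Psi$ and its live coordinate are retained. The strategy idles once $j=R$.

With fewer than $ht$ misses in total, at most $h-1$ rounds fail. Hence $j$ reaches $R$, and the final $\Psi$ is one of the concatenated maps. □

The point of (b) is that the hash contains the result of every possible pattern of failed rounds. Consequently $H_r$ depends on $r$ alone, although the strategy is adaptive.

**Proposition 2.** *There is an explicit scheme of type $(m^m\to m;\,29m,\,m)$.*

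**Proof.** Let $\lambda=\log_2m\ge4$, and let $k$ be the least power of two that is at least $2m/\lambda$. Then

$$2\le k\le m\quad\text{and}\quad 2m\le\lambda k\le4m .$$

*Stage 1.* Apply Proposition 1(b), with $R=h=m$, to the basic schemes $m^m\to m^{m-1}\to\dots\to1$. Since $\binom{2m-1}{m}\le4^m\le m^k$, we obtain the type

$$(m^m\to m^k;\ 2m,\ m). \tag{7a}$$

*Stage 2.* Two basic schemes in succession have type $(m^i\to m^{i-2};2,1)$. For an even $j$ with $2\le j\le k$, apply Proposition 1(b), with $h=k$, to the $j/2$ such schemes leading from $m^j$ to $1$. Since

$$\binom{j/2+k-1}{j/2}\le k^{j/2}\le m^{j/2},$$

we obtain the type $(m^j\to m^{j/2};3k,k)$.

Now apply Proposition 1(b), with $h=\lambda$, to these schemes for $j=k,k/2,\dots,2$. Here $R=\log_2k\le\lambda$ and $d_R=m$. The output dimension is at most $2^{2\lambda}m=m^3$, the number of steps is at most $6\lambda k\le24m$, and the last parameter is $\lambda k\ge m$. This gives the type

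$$(m^k\to m^3;\ 24m,\ m). \tag{7b}$$

*Stage 3.* Three basic schemes in succession have type $(m^3\to1;3,1)$. Proposition 1(b), with $R=1$ and $h=m$, gives the type

$$(m^3\to m;\ 3m,\ m). \tag{7c}$$

Combining (7a)–(7c) by Proposition 1(a) completes the proof. □

## 4. A compact relaxation for a single decision

### 4.1. Variables and constraints

Write resource values with $K$ bits, most significant first. A *prefix* is a string $\beta\in\{0,1\}^k$, $0\le k\le K$. The values that begin with $\beta$ form an interval $[\operatorname{lo}\beta,\operatorname{hi}\beta]$.

Fix a decision $e$ with $d=d(e)$ tails. Call a tuple of prefixes $(\beta_0,\dots,\beta_d)$ *compatible* if

$$\operatorname{lo}\beta_0\le\varphi_e(\operatorname{hi}\beta_1,\dots,\operatorname{hi}\beta_d). \tag{8}$$

If $A_0=\varphi_e(A_1,\dots,A_d)$ is finite, then every tuple of prefixes of $A_0,\dots,A_d$ is compatible, by monotonicity.

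For each tuple of lengths $(k_0,\dots,k_d)$, build a circuit of size $O(L)$ and fan-in at most two that reads the first $k_i$ bits of each $A_i$ and tests (8). Let the vector $w$ have one coordinate for each bit of $A_0,\dots,A_d$ and one for each gate of these circuits. Let $W=O(K^3L)$ bound the length of $w$ for all decisions.

A *list* is one of the following sequences of coordinates of $w$:

- the first $k$ bits of some $A_i$, denoted $I(i,k)$;
- an initial segment of the sequence formed by the inputs of one circuit followed by its gates in topological order, with the output gate last.

Given a tolerance $0<\delta<1$, let $m\ge16$ be the least power of two with $m^m\ge\max\{W,1/\delta\}$. Let $F$ be a prime field of order $q$, where $80m^2\le q\le160m^2$. Fix the scheme of Proposition 2 and put $T=29m$. The same scheme is used for all decisions.

We regard $w$ as a vector over $F$. For a list $I$, let $w_I$ be the corresponding subvector. Vectors are padded with trailing zeros to length $m^m$ before the scheme is applied to them.

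A *feature* is any of the following linear functions of $w$:

- a single coordinate $w_j$;
- a hash $H_r(w_I)$, for a list $I$ and $r\in F^T$;
- a probe $(g_0,\dots,g_{m-1})$, or a *record* $(v_i,f_1,\dots,f_\tau)$, that arises in some play of the game, evaluated at $v=w_I$ for a list $I$.

For each set $V$ of at most 12 features, and each joint value $z$ that they attain at some vector $w$ over $F$, introduce a variable $\mu_V(z)\ge0$. Impose

$$\mu_\emptyset=y_e\le1,\qquad \mu_V(z)=\sum_{z'}\mu_{V\cup\{f\}}(z,z')\quad\text{for }|V|<12,\ f\notin V. \tag{9a}$$

An *event* is a set of vectors $w$ whose membership is determined by at most six features. Its mass $\mu(\cdot)$ is the sum of the corresponding variables. The mass does not depend on the description chosen, because any two descriptions fit into one set of 12 features. Furthermore, $\mu$ is an ordinary nonnegative measure on the events determined by any fixed set of six features. Each elementary identity or inequality between masses used below involves at most six features at a time.

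Finally, impose

$$\mu(w_j\notin\{0,1\})=0\quad\text{for each coordinate }j, \tag{9b}$$

$$\mu(\text{a gate and its inputs do not form a row of its truth table})=0\quad\text{for each gate}, \tag{9c}$$

$$\mu(w_j\ne1)=0\quad\text{for each output gate }j. \tag{9d}$$

There are polynomially many lists and $m^m(2q)^T$ plays of the game. Each feature consists of $O(m)$ linear forms and hence takes $m^{O(m)}$ values. The minimality of $m$ gives

$$m^m\le\max\{16^{16},\,W^3,\,\delta^{-3}\}.$$

Attainable joint values are found by linear algebra. Thus (9a)–(9d) can be written in time polynomial in $L$ and $1/\delta$.

### 4.2. Properties of fractional solutions

For a list $I$ and a binary string $\beta$ of the same length, define the event

$$Z_r(I,\beta)\equiv\{w:H_r(w_I)=H_r(\beta)\}.$$

Let $\mathbb E_r$ denote the average over $r\in F^T$. The next result is the collision bound, which holds for every solution of the linear system.

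**Proposition 3.** *For every nonnegative solution of* (9a), *every list $I$, every binary string $\beta$ of length $|I|$, and every $i\in\{1,\dots,|I|\}$,*

$$\mathbb E_r\,\mu\big(Z_r(I,\beta)\cap\{(w_I)_i\ne\beta_i\}\big)\le\delta. \tag{10}$$

**Proof.** Put $v=w_I-\beta$. The value of a linear form at $v$ is determined by its value at $w_I$, so the features describe events concerning $v$ as well.

Consider the strategy for coordinate $i$. For a history $\eta=(r_1,\omega_1,\dots,r_\tau,\omega_\tau)$, define

$$Y(\eta)=\{v_i\ne0,\text{ and for each }\tau'\le\tau,\ f_{\tau'}(v)\neq0\text{ exactly when }\omega_{\tau'}\text{ is a hit}\}.$$

This event is determined by one record, and every live form is nonzero on it. Put $\nu(\eta)=q^{-\tau}\mu(Y(\eta))$.

For each next element $r_{\tau+1}$, the two possible outcomes partition $Y(\eta)$. Hence the weights $\nu$ of the one-step extensions of $\eta$ sum to $\nu(\eta)$.

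Next, partition $Y(\eta)$ according to the value of the next probe, which does not depend on $r_{\tau+1}$. This value is a nonzero vector, because the probe contains a live form. On each part, (5) is therefore a fixed nonzero polynomial in $r_{\tau+1}$, with fewer than $m$ roots. It follows that the extensions ending in a miss have total weight at most $(m/q)\nu(\eta)$.

The empty history has weight at most one. Thus the complete histories with misses at $m$ specified steps have total weight at most $(m/q)^m$. Those with at least $m$ misses have total weight at most

$$\binom{29m}{m}\left(\frac mq\right)^m\le80^m\left(\frac1{80m}\right)^m=m^{-m}\le\delta. \tag{11}$$

Splitting according to the outcomes, one step at a time, shows that the left-hand side of (10) equals

$$\sum_\eta q^{-T}\mu\big(Y(\eta)\cap\{H_r(v)=0\}\big).$$

Here $\eta$ ranges over complete histories and $r$ is the sequence announced in $\eta$. If $\eta$ has fewer than $m$ misses, some coordinate of $H_r$ is live, so the intersection is empty. The remaining terms are bounded in total by (11). □

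For a tuple of prefixes, define

$$\rho_e(\beta_0,\dots,\beta_d)\equiv\mathbb E_r\,\mu\Big(\bigcap_{i=0}^dZ_r\big(I(i,|\beta_i|),\beta_i\big)\Big). \tag{12}$$

These numbers are nonnegative, and the tuple of empty prefixes has value $y_e$. They behave approximately like the masses of a measure supported on legal transitions.

**Proposition 4.** *Every nonnegative solution of* (9a)–(9d) *has the following properties.*

(a) *If one prefix $\beta$ in a tuple has length less than $K$, then*

$$\big|\rho_e(\dots,\beta,\dots)-\rho_e(\dots,\beta0,\dots)-\rho_e(\dots,\beta1,\dots)\big|\le2\delta .$$

(b) *If a tuple is not compatible, then its value under $\rho_e$ is at most $3W\delta$.*

**Proof.** Suppose that a list $I'$ is obtained by appending coordinate $j$ to a list $I$. By linearity of $H_r$, for $b\in\{0,1\}$,

$$Z_r(I,\beta)\cap\{w_j=b\}=Z_r(I',\beta b)\cap\{w_j=b\}. \tag{13}$$

For (a), let $U_r$ be the intersection of the events in (12) for the other prefixes. By (9b) and (13),

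$$\sum_{b=0}^1\mu\big(U_r\cap Z_r(I',\beta b)\big)-\mu\big(U_r\cap Z_r(I,\beta)\big)=\sum_{b=0}^1\mu\big(U_r\cap Z_r(I',\beta b)\cap\{w_j\ne b\}\big).$$

By Proposition 3, the average of the right-hand side lies between $0$ and $2\delta$.

For (b), let $U_r$ be the whole intersection in (12). Let $j_1,\dots,j_h$, where $h\le W$, be the inputs and gates of the circuit for the given prefix lengths. Let $\gamma_1,\dots,\gamma_h$ be their values when the circuit is evaluated on the given prefixes. Incompatibility means that $\gamma_h=0$. Write

$$Z_r^t=Z_r\big((j_1,\dots,j_t),\gamma_1\cdots\gamma_t\big),$$

so that $Z_r^0$ is the whole space. By (13),

$$\mu(U_r\cap Z_r^{t-1})-\mu(U_r\cap Z_r^t)\le\mu\big(U_r\cap Z_r^{t-1}\cap\{w_{j_t}\ne\gamma_t\}\big). \tag{14}$$

If $j_t$ is an input, the right-hand side has average at most $\delta$, by Proposition 3 applied to the prefix containing that input.

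If $j_t$ is a gate, discard $U_r$. By (9c), apart from an event of mass zero, one of the at most two inputs of this gate differs from its value in $\gamma$. These inputs occur among $j_1,\dots,j_{t-1}$. Proposition 3, applied to $Z_r^{t-1}$, therefore bounds the average by $2\delta$.

Finally, $\gamma_h=0$, so (9d) and Proposition 3 give $\mathbb E_r\mu(Z_r^h)\le\delta$. Summing (14) over $t$ yields $\mathbb E_r\mu(U_r)\le(2h+1)\delta\le3W\delta$. □

## 5. Generating the relaxation and establishing the rounding property

### 5.1. The linear system

Set

$$C=2|E|\Delta,\qquad B=KC+1,\qquad\delta=\frac1{52\,|E|\,C\,B^3\,W}. \tag{15}$$

For each decision $e$, take a separate copy $\mu^e$ of the system (9a)–(9d). Add the equation

$$\sum_{e:\,s_0(e)=s^*}y_e=1. \tag{16a}$$

For every state $s\ne s^*$, length $0\le k\le K$, index $r\in F^T$, and value $z\in F^m$, also add the surrogate conservation equation

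$$\sum_{e:\,s_0(e)=s}\mu^e\big(H_r(w_{I(0,k)})=z\big)=\sum_{\substack{e,\ i\ge1:\\ s_i(e)=s}}\mu^e\big(H_r(w_{I(i,k)})=z\big). \tag{16b}$$

Let $Q_\Delta$ be the projection of this system onto $y$. The system can be written in time polynomial in $L$ and $\Delta$, and $Q_\Delta\subseteq[0,1]^E$.

To see that $P\subseteq Q_\Delta$, take a feasible plan. For each decision that it uses, let $w$ consist of the yields at the head and tails, together with the resulting gate values. All circuit outputs equal one, as noted after (8). Let $\mu^e$ be the unit mass at this vector, and let $\mu^e=0$ for unused decisions. Every nonroot state of the plan occurs once as a head and once as a tail, with the same yield. Hence (16a) and (16b) hold.

### 5.2. Proof of Theorem 1

It remains to prove (3). Fix $c\in\mathbb Z^E$ with $\|c\|_\infty\le\Delta$, and let $z^*=\min_Pcy$. Every plan has cost in $[-C/2,C/2]$.

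*Step 1: Value functions.* Let $\theta_s$ be the least cost of a plan for $s$, regardless of its yield. For $A\in D$, let $g_s(A)$ be the least cost of a plan for $s$ with yield at least $A$, or $+\infty$ if there is none. Define

$$G_s(A)=\min\{g_s(A),\ \theta_s+C\}.$$

This function is integer-valued and nondecreasing, and it satisfies

$$\theta_s\le G_s\le\theta_s+C,\qquad |G_s|\le3C/2,\qquad G_{s^*}\ge z^*.$$

We claim that, for $A_0,\dots,A_d\in D$,

$$A_0\le\varphi_e(A_1,\dots,A_d)\quad\Longrightarrow\quad G_{s_0(e)}(A_0)\le c_e+\sum_{i=1}^dG_{s_i(e)}(A_i). \tag{17}$$

If some tail has $G_{s_i(e)}(A_i)=\theta_{s_i(e)}+C$, then the right-hand side is at least $c_e+\sum_{i\ge1}\theta_{s_i(e)}+C\ge\theta_{s_0(e)}+C$. Otherwise, each $G_{s_i(e)}(A_i)$ is the cost of a plan with yield at least $A_i$. Combining these plans through $e$ gives yield at least $A_0$, by monotonicity. This proves (17).

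*Step 2: Cells.* For each state $s$, start from the empty prefix. Split a prefix $\beta$ into $\beta0$ and $\beta1$ whenever $G_s$ is not constant on its interval. Call the final prefixes the *cells* of $s$, and write $G_s(\beta)$ for the value on a cell.

Since $G_s$ is monotone and increases by at most $C$, at most $C$ prefixes of each length are split. Hence there are at most $B$ cells. The cells depend on $c$, but Proposition 4 holds for all prefixes simultaneously.

*Step 3: One decision.* Fix a solution of the system. Let $\rho_e^i(\beta)$ denote (12) with $\beta$ in position $i$ and empty prefixes elsewhere. Define

$$\Gamma_e^i=\sum_{\beta\text{ a cell of }s_i(e)}G_{s_i(e)}(\beta)\,\rho_e^i(\beta).$$

For each of the at most $B^3$ tuples $\boldsymbol\beta=(\beta_0,\dots,\beta_d)$ of cells of the head and tails, put

$$\sigma(\boldsymbol\beta)=c_e+\sum_{i=1}^dG_{s_i(e)}(\beta_i)-G_{s_0(e)}(\beta_0).$$

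Then $|\sigma|\le5C$. By (8) and (17), $\sigma\ge0$ on compatible tuples. Proposition 4(b) therefore gives

$$\sum_{\boldsymbol\beta}\sigma(\boldsymbol\beta)\rho_e(\boldsymbol\beta)\ge-15CB^3W\delta. \tag{18}$$

The tuples of cells arise from the tuple of empty prefixes by fewer than $B^3$ splits. Those with a specified cell $\beta$ in position $i$ arise from the tuple defining $\rho_e^i(\beta)$ by fewer than $B^2$ splits. By Proposition 4(a),

$$\Big|\sum_{\boldsymbol\beta}\rho_e(\boldsymbol\beta)-y_e\Big|\le2B^3\delta,\qquad\Big|\sum_{\boldsymbol\beta:\,\beta_i=\beta}\rho_e(\boldsymbol\beta)-\rho_e^i(\beta)\Big|\le2B^2\delta.$$

Thus the left-hand side of (18) differs from $c_ey_e+\sum_{i\ge1}\Gamma_e^i-\Gamma_e^0$ by at most $10CB^3\delta$. Consequently,

$$c_ey_e+\sum_{i=1}^{d(e)}\Gamma_e^i-\Gamma_e^0\ge-25CB^3W\delta. \tag{19}$$

*Step 4: Summation.* For a prefix $\beta$, take $k=|\beta|$ and $z=H_r(\beta)$ in (16b), and average over $r$. For every $s\ne s^*$, this gives

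$$\sum_{e:\,s_0(e)=s}\rho_e^0(\beta)=\sum_{\substack{e,\ i\ge1:\\ s_i(e)=s}}\rho_e^i(\beta).$$

Hence, when (19) is summed over $E$, all terms $\Gamma_e^i$ belonging to nonroot states cancel.

For a decision with head $s^*$, the bound $G_{s^*}\ge z^*$ and Proposition 4(a) give

$$\Gamma_e^0\ge z^*\sum_{\beta\text{ a cell of }s^*}\rho_e^0(\beta)\ge z^*y_e-CB\delta.$$

Using (16a) and (15), we conclude that

$$cy\ge z^*-26\,|E|\,CB^3W\delta=z^*-\tfrac12.\qquad\square$$

## 6. Illustrative example

Consider the instance of [18, Section 6], which can be written as

$$13x_1+12x_2+9x_3+7x_4+5x_5+4x_6+3x_7+2x_8+2x_9+2x_{10}\ge25,$$

$$\sum_{j=1}^{10}x_j\le3,\qquad\sum_{j=6}^{10}x_j\ge1.$$

The minimum of $3x_1+2x_6$ over $X$ is 2. The fractional point with $x_1=1/4$, $x_3=3/4$, $x_2=x_7=1$, and all other coordinates zero satisfies the constraints and has value $3/4$. Hence rounding the continuous relaxation does not give the integer optimum.

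Let the resource be the accumulated knapsack weight, with $K=6$. Consider the state that selects two of the first five variables. Its value function is 0 on $[0,21]$, is 3 on $[22,25]$, and equals its cap thereafter. Its cells of value zero are $00$, $0100$, and $01010$, which represent $[0,15]$, $[16,19]$, and $[20,21]$. For the state that selects one of the last five variables, the only cell of value zero is $0000$, which represents $[0,3]$.

Since $21+3<25$, these cells are incompatible with every head cell whose weights are at least 25. Proposition 4(b) forces each such combination to have negligible mass. The LP does so without being given the breakpoints 21 and 3, which depend on the objective.

## 7. Lifting HOC inequalities and further applications

### 7.1. Nested two-sided bounds

**Proposition 5.** *Let $X$ be given by* (2), *and let $\Delta\ge1$ be an integer. In time polynomial in the input length and $\Delta$, one can construct a linear system of size polynomial in $n$ and $\Delta$ whose projection $X_\Delta$ contains $X$ and satisfies*

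$$\min_{X_\Delta}cx\ge\min_Xcx-\tfrac12,\quad\text{and hence}\quad\min_Xcx=\Big\lceil\min_{X_\Delta}cx\Big\rceil, \tag{20}$$

*for all $c\in\mathbb Z^n$ with $\|c\|_\infty\le\Delta$. The conclusions of Corollary 1.1 hold for $\operatorname{conv}(X)$ with size polynomial in $n$ and $1/\varepsilon$.*

**Proof.** The algorithm of Frank and Tardos [9] replaces $(a_0,\dots,a_n)$, in polynomial time, by an integer vector with entries of $O(n^3)$ bits, preserving the sign of its product with every vector in $\{0,\pm1\}^{n+1}$. This leaves $X$ unchanged. Choose $K=O(n^3)$ with $2^K>\sum_{j\in N}|a_j|$, and put $a_j^-=\max\{0,-a_j\}$.

Extend the nested family to a binary tree of subsets, with root $N$ and singleton leaves. Introduce a state $(U,k)$ for each node $U$ and each count $0\le k\le|U|$ allowed by the bounds on $U$, if any. Whenever the states involved exist, introduce the following decisions.

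- For $b\in\{0,1\}$, a decision without tails has head $(\{j\},b)$ and yield $a_jb+a_j^-$.
- If $U$ has children $U_1,U_2$, a decision has tails $(U_1,k_1),(U_2,k_2)$, head $(U,k_1+k_2)$, and transition $\min\{A_1+A_2,2^K-1\}$.
- A decision with tail $(N,k)$ and head $s^*$ returns $0$ if $A_1\ge a_0+\sum_ja_j^-$, and $-\infty$ otherwise.

All transitions are nondecreasing, and no plan repeats a state. Let $x_j$ be the variable of the decision with head $(\{j\},1)$, or zero if that decision is absent. The feasible plans then correspond exactly to the points of $X$. Apply Theorem 1 and Corollary 1.1. □

Taking $c$ to be $\Delta$ times the incidence vector of $J$ shows that $X_\Delta$ satisfies every HOC inequality to within $1/(2\Delta)$, without any separation routine. Taking $M=\emptyset$ gives fully polynomial relaxations for the minimum and maximum knapsack problems.

### 7.2. Sequential lifting

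Assume that variables constant on $X$ have been eliminated. At any stage of the lifting process in [18, Section 7], the current valid inequality has the form

$$\psi(x)\equiv\sum_{j\in J}x_j-p-\sum_{j\in\Lambda}\pi_j\xi_j\ge0.$$

Here $\Lambda\subseteq N\setminus J$ indexes the variables already lifted, and each $\xi_j$ is either $x_j$ or $1-x_j$. For $k\notin J\cup\Lambda$, the next coefficient is

$$\pi_k=\min\{\psi(x):x\in X,\ \xi_k=1\}.$$

Sherali and Glover suggest rounding up an LP value as a weaker substitute for this problem. Over the relaxation $X_n$, that is, with $\Delta=n$, the substitute is exact.

**Proposition 6.** *If no variable is constant on $X$, then for every HOC inequality and every lifting sequence,*

$$\pi_k=\big\lceil\min\{\psi(x):x\in X_n,\ \xi_k=1\}\big\rceil.$$

**Proof.** Inductively, $0\le\psi\le n$ on $X$, and every lifting coefficient is an integer in $[0,n]$. The function $\psi+n(1-\xi_k)$ therefore has minimum $\pi_k$ over $X$, and the coefficients of its variables are integers of magnitude at most $n$. By (20), $\psi\ge\pi_k-1/2$ on $X_n\cap\{\xi_k=1\}$. This set also contains a point of $X$ with $\psi=\pi_k$. □

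The coefficients $\pi_k$ can also be computed by dynamic programming over objective values. The content of Proposition 6 is that one fixed LP yields all of them.

### 7.3. Paths and lot-sizing

In this subsection, transition values above $2^K-1$ are truncated to $2^K-1$, and negative values are replaced by $-\infty$.

*Length-constrained paths.* Consider an acyclic network with nonnegative integer arc lengths and a length budget, all encoded in binary. Take the vertices as states and the destination as the root, deleting the arcs that leave it. A decision without tails gives the origin a yield equal to the budget. Each arc is a decision that subtracts its length from the resource. Then $P$ is the convex hull of the origin–destination paths that meet the budget, and Corollary 1.1 applies. The budget is not relaxed. The subtraction may be replaced by any nondecreasing function given by a circuit, which covers time-dependent travel times with the first-in, first-out property.

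*Single-item capacitated lot-sizing.* For nonnegative integer demands $d_t$ and capacities $\kappa_t$, consider

$$v_{t-1}+x_t=d_t+v_t,\qquad0\le x_t\le\kappa_tz_t,\qquad v_t\ge0,\qquad z_t\in\{0,1\},$$

with initial stock $v_0=0$. Choose $K$ with $2^K>\sum_t\kappa_t$. A *counter* is a chain of $K$ states whose $k$th state adds either $0$ or $2^{k-1}$ to an initially zero resource. Its yield can be any element of $D$ and is a linear function of $y$.

For each period, introduce counters for $x_t$ and $v_t$, and three further states.

- The *production state* either yields zero without using its counter, or makes a setup and yields the minimum of the counter $x_t$ and $\kappa_t$.
- The *surplus state* adds this yield to that of the preceding stock state, if any, and subtracts $d_t$.
- The *stock state* takes the minimum of the surplus and the counter $v_t$.

The last stock state is the root. Every integral lot-sizing solution gives a feasible plan, and the convex hull of the lot-sizing set has integral vertices by network flow integrality. Conversely, a feasible plan describes a schedule that may discard units. Omitting the production and storage of those units gives a lot-sizing solution that is no larger in any coordinate.

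The two minima therefore agree for all nonnegative setup, unit production, and unit holding costs. For every feasible instance, Corollary 1.1 gives one LP of size polynomial in the input length and $1/\varepsilon$ whose value is at least $1-\varepsilon$ times the optimum for all such costs.

## 8. Some limits of the construction

We use the following theorem of Braun and Pokutta [5]. Let $P_\nu$ be the matching polytope of the complete graph on an even number $\nu$ of vertices. For fixed $0<\gamma<1$, every extended formulation of a polyhedron between $P_\nu$ and $(1+\gamma/\nu)P_\nu$ has $2^{\Omega(\nu)}$ inequalities. We combine it with a digit encoding of the kind used by Pokutta and Van Vyve [16].

**Proposition 7.** *The $\ell_1$-distance guarantee cannot in general be achieved with size polynomial in the input length and $1/\varepsilon$ if the transitions need not be monotone, or if* (1a) *is replaced by two knapsack constraints. For one knapsack constraint, it cannot in general be achieved with size polynomial in the input length and $\log(1/\varepsilon)$.*

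**Proof.** The polytope $P_\nu$ is down-monotone and contains the unit vectors. Hence every nonnegative point within $\ell_1$-distance $1/(2\nu)$ of it lies in $(1+1/(2\nu))P_\nu$. A relaxation of that accuracy therefore has exponential size.

Create an item of weight $(\nu+1)^i+(\nu+1)^j$ for each edge $ij$, and an item of weight $(\nu+1)^i$ for each vertex $i$. Put $a_0=\sum_i(\nu+1)^i$. Each vertex occurs in $\nu$ items, so there are no carries in base $\nu+1$. The binary solutions of $ax=a_0$ thus project onto the matchings. This equation can be imposed by two knapsack constraints, or by one nonmonotone transition at the root. Taking $\varepsilon=1/(2\nu)$ proves the first assertion.

For the second, let $Q$ be a relaxation within distance $\varepsilon$ of $\operatorname{conv}\{x\text{ binary}:ax\ge a_0\}$. If $x\in Q$ satisfies $ax=a_0$, a nearest point $x'$ of this hull satisfies $ax'-a_0\le\varepsilon\|a\|_\infty$. In a convex decomposition of $x'$, the points with $ax>a_0$ therefore have total weight at most $\varepsilon\|a\|_\infty$. Thus $Q\cap\{ax=a_0\}$ is within distance $\varepsilon(1+\nu^2\|a\|_\infty)$ of the hull of the binary solutions of the equation. This distance is at most $1/(2\nu)$ for a choice of $\varepsilon$ with $\log(1/\varepsilon)=O(\nu\log\nu)$. □

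## 9. Conclusions

The rounding property of HOC inequalities extends to all polynomially bounded integer coefficients and to arbitrary nested bounds, once the continuous relaxation is replaced by a suitable LP of polynomial size. More generally, every resource dynamic program, as defined in Section 2, has a fully polynomial linear relaxation scheme that is independent of the objective.

Three issues are not settled here. First, the degree of our size bound is far too large for computation, and smaller formulations for particular models would be of interest. Second, valid inequalities with bounded coefficients are enforced to any inverse-polynomial tolerance, and exactly after rounding, but we have not shown that they can be enforced with zero tolerance at polynomial size. Third, our proof does not cover general families of bounded sets that cross one another.
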